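# Uncapacitated Lot-Sizing With Changeover Costs: Exactness for All Horizons Is Undecidable for Three Items

Claude

*Autonomous unpublished manuscript*

We consider the multi-item uncapacitated lot-sizing problem with changeover costs and no production costs, and ask when the linear programming bound from its strong single item reformulations equals the optimal value. With two items it always does. With three items, and data that repeat between an opening and a closing block, no algorithm can decide whether it does so for every number of repetitions. If that number is given in binary and the other data in unary, the question is EXPTIME-complete, although the integer program itself can be solved in polynomial time. The gaps that we construct are smaller than one cost unit. We also show that no algorithm can decide whether a time-invariant 0–1 formulation, not assumed to be full-dimensional, describes the convex hull for all horizons.

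*Subject classifications:* Programming, integer: reformulations, computational complexity. Inventory/production: lot-sizing.

---

A production planning formulation is usually tried on short horizons, and good results there are taken as evidence about all horizons. Wolsey (1989) conjectured on such evidence that his formulations for lot-sizing with start-up costs describe the convex hull. A postscript to that paper reports a counterexample for one of them (see van Hoesel, Wagelmans and Wolsey 1994). He also found, unexpectedly, that his linear program had an integer solution on each of four five-item problems with changeover costs. Here we study whether behavior of this kind can be certified.

The model is due to Karmarkar and Schrage (1985). With Wolsey's changeover constraints it reads

$$
\begin{aligned}
Z^*=\min\ &\sum_{i,t}h_{it}s_{it}+\sum_{i,t}c_{it}x_{it}+\sum_{i,j,t}q_{ij}v_{ijt}\\
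&s_{i,t-1}+y_{it}=d_{it}+s_{it},\qquad y_{it}\le \Big(\sum_{l\ge t}d_{il}\Big)x_{it}\\
&\sum_j v_{ijt}=x_{i,t-1},\qquad \sum_j v_{jit}=x_{it},\qquad z_{it}=x_{it}-v_{iit}\\
&s,y\ge0,\qquad x,z,v\in\{0,1\}
\end{aligned}\tag{1}
$$

for all items $i$ and $t=1,\dots,T$. Here $y,s,x,z,v$ denote production, stocks, setups, start-ups and changeovers. The initial setup $x_0$ is a given unit vector, so $\sum_i x_{it}=1$ for all $t$. We take $s_{i0}=s_{iT}=0$ and $q_{ii}=0$, and all data are nonnegative integers. Start-up costs are the case $q_{ij}=f_j$ for $i\ne j$. As in Wolsey's multi-item tests, there are no production costs.

Let $\underline Z$ be the value of the linear programming relaxation of (1) after adding Wolsey's interval inequalities

$$
s_{ia}\ge\sum_{b=a+1}^{l}d_{ib}\Big(1-x_{i,a+1}-\sum_{t=a+2}^{b}z_{it}\Big),\qquad 0\le a<l\le T. \tag{2}
$$

Let $\overline Z$ be the value when, instead, each $(y_i,s_i,x_i,z_i)$ must lie in the convex hull of the single item solutions. A *strong formulation* is a linear program, solvable in time polynomial in the size of (1), whose value $Z$ always satisfies $\underline Z\le Z\le\overline Z$. The complete versions of Wolsey's models **SIM**, **UFL** and **SP** are examples. The formulation is *exact* on an instance if $Z=Z^*$.

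A *block* is a list of the data $(d,h,c)$ for some consecutive periods. A *periodic instance* consists of $q$, $x_0$ and three blocks $B_0,B,B_1$. For each $N\ge1$ it defines a problem (1), whose data are $B_0$, then $N$ copies of $B$, then $B_1$.

Orlin (1981) showed that periodic versions of many NP-complete problems are PSPACE-complete. Our difficulty lies in the linear program instead. The two closest results that we know come from other fields. Balaji et al. (2019) proved that finding an optimal first action in a Markov decision process is EXPTIME-complete when the horizon is in binary. Fijalkow et al. (2019) proved that reachability for linear control systems is undecidable with *nonconvex* control sets. With convex control sets they showed it to be as hard as an open problem on linear recurrences. We know of no earlier undecidability result for a time-invariant linear program, or for a lot-sizing formulation.

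In Section 1, we show that strong formulations are exact for two items, and that periodic three-item integer programs with small data are easy. In Section 2, we construct a time-invariant linear program whose value reveals whether a Turing machine halts. In Section 3, we rewrite it as a three-item lot-sizing problem. Section 4 contains the main results. For periodic three-item instances, exactness for all $N$ is undecidable, and exactness for a given binary $N$ is EXPTIME-complete. For general time-invariant formulations, the convex hull property is also undecidable.

## 1. TWO POSITIVE RESULTS

We write $\alpha^+=\max\{\alpha,0\}$, taken componentwise for vectors. The set of periods $\{a+1,\dots,b\}$ is denoted by $(a,b]$, and $x_i(a,b]$ is the sum of $x_{it}$ over this set. The bracket in (2) is nonincreasing in $b$, and $z\le x$. Hence (2) and $s\ge0$ imply

$$
s_{ia}\ \ge\ \sum_{b>a}d_{ib}\Big(1-x_{i,a+1}-\sum_{t=a+2}^{b}z_{it}\Big)^+\ \ge\ \sum_{b>a}d_{ib}\big(1-x_i(a,b]\big)^+. \tag{3}
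$$

Once the setups are fixed, it is optimal to produce each demand at the latest possible setup, and we always do so. The demand $d_{ib}$ is then in stock at the end of period $a<b$ exactly when item $i$ has no setup in $(a,b]$. In particular, $Z^*$ is an integer whenever (1) is feasible.

The first proposition extends a single item result of Pochet and Wolsey (1994). The rounding method is a familiar one (see Bertsimas, Teo and Vohra 1999).

**Proposition 1.** *For every instance of* (1) *with two items,* $\underline Z=Z^*$.

**Proof.** Take a feasible point of the relaxation, and let

$$\alpha_t=x_{10}+\sum_{k\le t}z_{1k},\qquad \beta_t=\sum_{k\le t}z_{2k}.$$

The real intervals $J_{1t}=(\beta_t,\alpha_t]$ and $J_{2t}=(\alpha_t,\beta_t+1]$ have lengths $x_{1t}$ and $x_{2t}$. Draw $\theta$ uniformly from $[0,1)$. In period $t$, set up the unique item $i$ for which $J_{it}$ meets $\theta+\mathbb Z$.

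As $z_{2t}\le x_{1,t-1}$ and $z_{1t}\le x_{2,t-1}$, we have $\beta_t\le\alpha_{t-1}$ and $\alpha_t\le\beta_{t-1}+1$. So $J_{ik}\cup\dots\cup J_{il}$ is an interval of length $x_{ik}+\sum_{t=k+1}^l z_{it}$. Therefore item $i$ has no setup in periods $k,\dots,l$ with probability

$$\Big(1-x_{ik}-\sum_{t=k+1}^l z_{it}\Big)^+.$$

Taking $l=k+1$, and using $x_{ik}+z_{i,k+1}\le1$, shows that start-ups occur with probabilities $z$. By (3) with $a=0$, every positive demand has a setup in time. By (3) with $a>0$, the expected stocks are at most $s$. Thus the expected cost of the plan is at most the cost of the fractional point. ∎

**Proposition 2.** *For a periodic instance with three items and all data at most $C$, where $C\ge1$, the value $Z^*$ can be computed in time polynomial in $C$, the block lengths and $\log N$.*

**Proof.** We claim that no unit incurs a holding cost above $16C^2$ in an optimal plan. Suppose that a unit of item $i$, demanded in period $t$, does so. Then $i$ has no setup in the five periods $t-4,\dots,t$, so some other item has three setups there. Replace the middle one by a setup of $i$.

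The setup and changeover costs rise by at most $3C$. At most $3C$ units of the other item are produced at most three periods earlier, which costs at most $9C^2$. The saving on item $i$ exceeds $16C^2-4C\ge 9C^2+3C$. This contradicts optimality.

So (1) is a shortest path problem. A state records the current setup and, for each item, the unit holding cost accumulated since its last setup. This cost is replaced by $\infty$ if it exceeds $16C^2$ or if there has been no setup, and a positive demand may not be met at cost $\infty$. There are $O(C^6)$ states in each period. Each block has a $(\min,+)$ transition matrix, and the $N$th power of the matrix of $B$ is found by repeated squaring. ∎

## 2. A STATIONARY LINEAR PROGRAM

Let $\mathcal M$ be a Turing machine with one two-way infinite binary tape that initially holds only zeros. It has one halting state, different from its initial state. The following simulation is a homogeneous version of that of Siegelmann and Sontag (1995).

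**Proposition 3.** *From $\mathcal M$ one can construct in polynomial time an $n\times n$ matrix $A$ with the following properties, where $\kappa=1/(12n)$.*

a. *The entries of $A$ are multiples of $\kappa/9$, and the absolute values in each column sum to at most $1/4$.*

b. *Let $\bar u_0=e_1$ and $\bar u_t=(A\bar u_{t-1})^+$. If $\mathcal M$ halts after exactly $t/4$ steps, the last coordinate $\bar u_{tn}$ equals $\kappa^t$. Otherwise it is $0$.*

**Proof.** A configuration is represented by the unit vector $\sigma$ of its state and two numbers $L,R\in[0,1]$. If $r_1,r_2,\dots$ are the bits from the head rightward, then $R=\sum_j2r_j3^{-j}$. The number $L$ encodes the bits to the left of the head in the same way. Let $\iota=\sum_\omega\sigma_\omega$, which equals 1. One step of $\mathcal M$ is computed in four layers, each of which also copies the values that are needed later.

*Layer 1.* Compute $(3R-\iota)^+$ and $(3R-2\iota)^+$. Their difference $\rho$ is the scanned bit. Obtain the first bit $\lambda$ of $L$ in the same way.

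*Layer 2.* For each nonhalting state $\omega$, compute $\varepsilon_{\omega0}=(\sigma_\omega-\rho)^+$ and $\varepsilon_{\omega1}=(\sigma_\omega+\rho-\iota)^+$. Then $\varepsilon_{\omega b}$ is 1 if the rule for state $\omega$ and bit $b$ applies, and is 0 otherwise.

*Layer 3.* Suppose that this rule writes the bit $b'$. Let

$$
(L_{\omega b},R_{\omega b})=
\begin{cases}
\big((L+2b'\iota)/3,\ \ 3R-2\rho\big)&\text{for a move to the right,}\\
\big(3L-2\lambda,\ \ (6\lambda+2b'\iota+3R-2\rho)/9\big)&\text{for a move to the left.}
\end{cases}
$$

These numbers encode a tape, so they lie in $[0,1]$. Compute $(L_{\omega b}+\varepsilon_{\omega b}-\iota)^+$ and $(R_{\omega b}+\varepsilon_{\omega b}-\iota)^+$. They equal $L_{\omega b}$ and $R_{\omega b}$ for the rule that applies, and vanish for the others.

*Layer 4.* Sum these values over the rules to get the new $L$ and $R$. Sum the $\varepsilon_{\omega b}$ over the rules leading to each state to get the new $\sigma$. After a halting configuration, all these sums are zero.

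Each layer takes positive parts of homogeneous linear forms. The coefficients are multiples of $1/9$ of absolute value at most 3. Arrange the four linear maps as a cyclic block matrix, with the initial state as coordinate 1 and the halting state as coordinate $n$. A zero block is mapped to a zero block, so the iteration simulates one step of $\mathcal M$ in every four rounds. Let $A$ be $\kappa$ times this matrix. This gives part a, and it multiplies the $t$th iterate by $\kappa^t$. ∎

Let $\eta_N=\sum_{t=0}^N\bar u_{tn}$. Then

$$0\le\eta_N<1,\qquad \eta_N>0\iff\mathcal M\text{ halts within }N/4\text{ steps}. \tag{4}$$

The relation $u_t=(Au_{t-1})^+$ is not convex. Minimization can enforce it, but the optimal value then depends on the whole computation, and we have no known number with which to compare it. We therefore use two objective functions that differ only on the halting coordinate, and subtract one optimal value from the other by taking a dual. Turning an optimization problem into constraints by duality is the observation of Martin (1991) that Wolsey used for his polynomial reformulation. What matters here is that it preserves time invariance.

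Let $g=\mathbf 1+e_n$. Consider nonnegative variables $w_t=(u_t,\pi_t,\tau_t)\in\mathbb R^{2n+1}$ for $t=0,\dots,N$, with the constraints

$$
\begin{aligned}
&u_0\ge\tau_0e_1, && u_t\ge Au_{t-1} && t=1,\dots,N\\
&\pi_N\le\tau_Ng, && \pi_{t-1}\le\tau_{t-1}g+A^{\mathsf T}\pi_t && t=1,\dots,N\\
& && \tau_t\le\tau_{t-1} && t=1,\dots,N
\end{aligned}\tag{5}
$$

and the objective function

$$\gamma(w)=\sum_{t=0}^N\mathbf 1\cdot u_t-e_1\cdot\pi_0 .$$

Let $V(w)$ be the sum of the amounts by which $w$ violates the inequalities (5).

**Proposition 4.** a. *System* (5) *has a solution $\bar w$ with all $\tau_t=1$, all entries at most 3, and $\gamma(\bar w)=-\eta_N$.*

b. *For every $w\ge0$, $\ \gamma(w)\ge-\tau_0\eta_N-3V(w)$.*

**Proof.** For $f\in\{\mathbf 1,g\}$, let $P(f)=\sum_tf\cdot\bar u_t$. Then $P(g)-P(\mathbf 1)=\eta_N$. As $\|\bar u_t\|_1\le4^{-t}$, we have $P(g)<3$. Define $\pi^f_{N+1}=0$ and, for $t=N,\dots,0$,

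$$
\pi^f_{tj}=\begin{cases}(f+A^{\mathsf T}\pi^f_{t+1})_j&\text{if }\bar u_{tj}>0\\0&\text{otherwise.}\end{cases}
$$

If the entries of $\pi^f_{t+1}$ lie in $[0,3]$, those of $f+A^{\mathsf T}\pi^f_{t+1}$ lie in $[1/4,11/4]$. So, by induction, the entries of $\pi^f_t$ lie in $[0,3]$, and $\pi_t^f\le f+A^{\mathsf T}\pi^f_{t+1}$.

The vectors $A\bar u_t$ and $\bar u_{t+1}$ agree on the support of $\pi^f_{t+1}$. Hence

$$\pi^f_t\cdot\bar u_t=f\cdot\bar u_t+\pi^f_{t+1}\cdot\bar u_{t+1},$$

and summing over $t$ gives $e_1\cdot\pi_0^f=P(f)$. Part a follows with $\bar w_t=(\bar u_t,\pi^g_t,1)$.

For part b, let $V_1,V_2,V_3$ be the violations in the three lines of (5). As $u\ge0$,

$$
\begin{aligned}
\sum_t\mathbf 1\cdot u_t&\ge\sum_t(\pi^{\mathbf 1}_t-A^{\mathsf T}\pi^{\mathbf 1}_{t+1})\cdot u_t\\
&=\pi_0^{\mathbf 1}\cdot u_0+\sum_{t\ge1}\pi_t^{\mathbf 1}\cdot(u_t-Au_{t-1})\ \ge\ \tau_0P(\mathbf 1)-3V_1 .
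\end{aligned}
$$

Put $\pi_{N+1}=0$. As $\pi\ge0$, $\bar u_t\ge A\bar u_{t-1}$ and $\tau_t\le\tau_0+V_3$,

$$
\begin{aligned}
e_1\cdot\pi_0&\le\pi_0\cdot\bar u_0+\sum_{t\ge1}\pi_t\cdot(\bar u_t-A\bar u_{t-1})\\
&=\sum_t\bar u_t\cdot(\pi_t-A^{\mathsf T}\pi_{t+1})\ \le\ (\tau_0+V_3)P(g)+V_2 .
\end{aligned}
$$

Subtracting the second bound from the first proves the claim. ∎

The constant 3 in part b does not depend on $N$. This will allow us to enforce (5) with fixed, finite costs.

## 3. A REFORMULATION WITH THREE ITEMS

We rewrite (5) in three steps. Item 1 will store the variables, item 2 will compare them, and item 3 will fill the unused capacity.

Overlapping time windows have been used in reductions for broadcast scheduling, which is essentially (1) with time reversed and no setup or changeover costs (Chang et al. 2011, Bansal et al. 2014). Průša and Werner (2019) embed general linear programs in several other relaxations. Here we must also preserve periodicity, use only three items, and represent $w=0$ by an integer plan.

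### Programs

A *program* on $m$ cells is a list of instructions, numbered $1,\dots,\bar r$. A *run* is any sequence $\xi^0,\dots,\xi^{\bar r}$ in $\mathbb R^m_+$. Instruction $r$ is one of the following sets of equations.

- MIX$(G)$, for an interval $G$ of cells: $\sum_{j\in G}\xi^r_j=\sum_{j\in G}\xi^{r-1}_j$, and $\xi^r_j=\xi^{r-1}_j$ for $j\notin G$.
- EQUAL$(j,l)$, for $j<l$: $\xi^r=\xi^{r-1}$ and $\xi_j^r=\xi_l^r$.
- ZERO$(j)$: $\xi^r=\xi^{r-1}$ and $\xi^r_j=0$.

The *error* $E(\xi)$ is the sum of the absolute residuals of all these equations. In a run without error, the *total content* $\sum_j\xi^r_j$ is the same for all $r$.

Multiply the inequalities (5) by $9/\kappa$, which can only increase their violations. Each of them now has the form

$$a_1+\dots+a_\mu\le b_1+\dots+b_\nu \tag{6}$$

where the terms are variables, possibly repeated. Divide them into stages. Stage 0 is $u_0\ge\tau_0e_1$. For $1\le t\le N$, stage $t$ consists of the inequalities that link $w_{t-1}$ and $w_t$. Stage $N+1$ is $\pi_N\le\tau_Ng$. Choose an integer $p$, polynomial in $n$, that exceeds every $\mu$ and $\nu$ and the number of inequalities in any stage.

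A *register* is a pair of adjacent cells, and its value is the content of the first cell. Each of the $2n+1$ coordinates has an *old* and a *new* register. There are also $p+1$ adjacent *work cells*. When the variables of (6) are held in registers, the following instructions *test* the inequality.

1. MIX all $p+1$ work cells.
2. For $j\le\mu$, apply EQUAL to work cell $j$ and the cell holding $a_j$.
3. MIX the first $p$ work cells.
4. For $j\le\nu$, apply EQUAL to work cell $j$ and the cell holding $b_j$. For $\nu<j\le p$, apply ZERO to work cell $j$.

Our program has one part for each stage.

- Part 0 tests stage 0 on the new registers.
- Part $t$, for $1\le t\le N$, first takes each coordinate in turn. It applies MIX to the old register, EQUAL to the old and new values, and MIX to the new register. It then tests stage $t$, reading $w_{t-1}$ from the old registers and $w_t$ from the new ones.
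- Part $N+1$ begins with the same instruction as part 1, and then tests stage $N+1$ on the new registers.

Parts $1,\dots,N$ are identical. For any run $\xi$, let $w_t(\xi)$ be the vector of new values at the end of part $t$.

**Proposition 5.** a. *Every run satisfies $V(w(\xi))\le2p^2E(\xi)$.*

b. *Let $w$ be a solution of* (5) *with entries at most $\delta$. Then $w=w(\xi)$ for a run without error whose total content is $(4n+2+p)\delta$.*

**Proof.** Consider a test of (6) in part $t$, and let $E_t$ be the error of that part. Just before step 3, work cell $j\le\mu$ is linked to the coordinate $a_j$ of $w(\xi)$ by a chain of distinct equations of part $t$, each of which equates two cell contents. So the two differ by at most $E_t$. In the same way, just after step 3, each work cell $j\le p$ differs by at most $E_t$ from $b_j$, or from 0 if $j>\nu$.

Step 3 changes the sum of these $p$ cells by at most $E_t$, and all contents are nonnegative. Thus (6) is violated by at most $(\mu+p+1)E_t\le2pE_t$. Summing over the tests gives part a.

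For part b, give each register a total content of $\delta$, and give the work cells a total content of $p\delta$. Start with $w_0$ in the new registers, and use each MIX to load the values required next. In step 1 of a test, put the slack of (6) in work cell $p$ and the unused content in work cell $p+1$. ∎

### Windows

Let $T=4(m+1)(\bar r+1)$, and let the machine initially be set up for item 3. For $0\le r\le\bar r$ and $0\le j\le m$, put

$$t(r,j)=4(m+1)r+4j+1 .$$

*Round* $r$ consists of the $4(m+1)$ periods starting at $t(r,0)$. A vector $x\ge0$ with $\sum_ix_{it}=1$ for all $t$ defines a run $\xi(x)$ by $\xi^r_j=x_{1,t(r,j)}$ for $1\le j\le m$.

In each period, each item is either *permitted* or *banned*. Items 1 and 2 also have *windows*.

- Item 1 is permitted only in the periods $t(r,j)$, and is banned in $t(r,j)$ if instruction $r$ is ZERO$(j)$. Its windows are $(t(r-1,j),t(r,j)]$ for $r\ge1$ and $0\le j\le m$. This window is omitted if instruction $r$ is MIX$(G)$ with $j,j+1\in G$.
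- Item 2 is permitted only in rounds $r$ whose instruction is some EQUAL$(j,l)$, and then only in periods $t(r,j)$, $t(r,j)+2$ and $t(r,l)$. In such a round it has the two windows $(t(r,j)-1,\,t(r,j)+2]$ and $(t(r,j)+1,\,t(r,l)]$.
- Item 3 is banned only in the periods $t(r,j)$ and $t(r,l)$ of such rounds.

In even periods only item 3 is permitted. The windows of each item can be listed so that both their left ends and their right ends strictly increase. Define the penalty

$$\Pi(x)=\sum_{i\text{ banned in }t}x_{it}+\sum_{i=1}^2\ \sum_{\text{windows }W\text{ of }i}|1-x_i(W)| .$$

**Proposition 6.** a. $E(\xi(x))\le2\Pi(x)$.

b. *Every run without error whose total content is at most 1 equals $\xi(x)$ for some $x$ with $\Pi(x)=0$. For the zero run, $x$ can be taken to be integer.*

**Proof.** Take two consecutive windows of item 1 that end in round $r$, with indices $j<l$. The difference between their values of $x_1(W)$ is

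$$x_1(t(r,j),t(r,l)]-x_1(t(r-1,j),t(r-1,l)] .$$

Apart from banned variables, this is $\sum_{k=j+1}^l(\xi_k^r-\xi_k^{r-1})$. Every equation linking $\xi^{r-1}$ and $\xi^r$ arises in this way.

For EQUAL$(j,l)$, subtract the sums over the two windows of item 2, and substitute $x_{2t}=1-x_{1t}-x_{3t}$ at $t(r,j)$ and $t(r,l)$. Apart from banned variables, the result is $\xi_l^r-\xi_j^r$. For ZERO$(j)$, the variable $\xi_j^r$ is itself banned. In these identities each window and each banned variable is used at most twice, with coefficient $\pm1$. This proves part a.

For part b, let $x_{1,t(r,0)}$ be 1 minus the total content. For an instruction EQUAL$(j,l)$, give item 2 the values $1-\xi^r_j$, $\xi^r_j$ and $1-\xi_l^r$ in its three periods. Set the banned variables to zero, and give the remainder of each period to item 3. Then every window has sum 1. ∎

### Costs

Take any changeover costs $q$, and let

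$$Q=q_{13}+q_{31}+q_{23}+q_{32},\qquad M=12p^2 .$$

For each window $(a,b]$ of item $i$, set $d_{ib}=1$ and $h_{ia}=2M$. All other demands and holding costs are zero.

Let $n_{it}$ be the number of windows of item $i$ that contain $t$. Write $\gamma(w(\xi(x)))=\sum_{i,t}\gamma_{it}x_{it}$, where $\gamma_{it}\in\{0,\pm1\}$. The setup costs are

$$
c_{it}=Q+1+\gamma_{it}+Mn_{it}^2+(M+Q)\,[\,i\text{ banned in }t\,]-(q_{3i}+q_{i3})\,[\,t\text{ odd}\,] \tag{7}
$$

where the square brackets are indicators. These costs are nonnegative integers.

The data in round $r$ depend only on instructions $r$ and $r+1$ and on the coefficients $\gamma_{it}$ in that round. So parts $1,\dots,N$ produce identical blocks, and the opening and closing blocks do not depend on $N$. We have therefore constructed a periodic instance. For fixed $q$, its block lengths and the values of its data are polynomial in the size of $\mathcal M$.

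Let $K_i$ be the number of ordered pairs of windows of item $i$ that intersect, including the pairs $(W,W)$. Put $\Gamma=(Q+1)T+M(K_1+K_2)$.

**Proposition 7.** a. *Every feasible point of the relaxation defining $\underline Z$ has cost at least*

$$\Gamma+\gamma(w(\xi(x)))+M\,\Pi(x).$$

b. *If $\Pi(x)=0$, then $x$ extends to a feasible point of the relaxation defining $\overline Z$, with cost $\Gamma+\gamma(w(\xi(x)))$. If $x$ is also integer, this point is feasible for* (1).

**Proof.** Let $W_j=(a_j,b_j]$ be the windows of item $i$ in increasing order. By (3), the holding cost of the item is at least

$$2M\sum_{j,k:\ a_k<b_j}\big(1-x_i(a_k,b_j]\big)^+ . \tag{8}$$

Write $\alpha=1-x_i(a_k,b_j]$ for a term of this sum.

**Case 1.** $k=j$. We use $2\alpha^+=\alpha+|\alpha|$.

**Case 2.** $k>j$. Here $(a_k,b_j]=W_j\cap W_k$, and we use $2\alpha^+\ge2\alpha$.

**Case 3.** $k<j$. Here $(a_k,b_j]\supseteq W_j$, and we use $2\alpha^+\ge0$.

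The sum of $x_i(W_j\cap W_k)$ over all ordered pairs is $\sum_tn_{it}^2x_{it}$. Hence (8) is at least

$$M\Big(K_i-\sum_tn_{it}^2x_{it}+\sum_j|1-x_i(W_j)|\Big). \tag{9}$$

If every window has sum 1, then $\alpha\ge0$ in Case 2 and $\alpha\le0$ in Case 3, and so (8) equals (9).

For odd $t$ and $i\le2$, the changeover constraints give

$$v_{3it}\ge x_{it}-x_{1,t-1}-x_{2,t-1},\qquad v_{i3,t+1}\ge x_{it}-x_{1,t+1}-x_{2,t+1}.$$

The subtracted variables are banned, or are zero when $t-1=0$. So the changeover cost is at least

$$\sum_{t\text{ odd}}\sum_{i\le2}(q_{3i}+q_{i3})x_{it}-Q\sum_{i\text{ banned in }t}x_{it}. \tag{10}$$

Adding (9) for $i=1,2$, the bound (10) and the setup costs (7) proves part a.

Now suppose that $\Pi(x)=0$. For odd $t$ and every item $i$, put $v_{3it}=v_{i3,t+1}=x_{it}$, and set the other $v$ to zero. The changeover constraints hold, and the changeover cost equals (10). For $i\le 2$ we get $z_i=x_i$. We also get $z_{3t}=0$ for odd $t$ and $z_{3t}=1-x_{3,t-1}$ for even $t$.

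Treat each item separately. Draw $\theta$ uniformly from $[0,1)$, and set up item $i$ in period $t$ when the real interval with ends $x_i(0,t-1]$ and $x_i(0,t]$, open on the left, meets $\theta+\mathbb Z$. The expected setups are $x_i$. The expected start-ups are $z_i$, because the setups in even periods are deterministic. Every window contains a setup, so all demands can be met. There is no setup in $(a,b]$ with probability $(1-x_i(a,b])^+$, so the expected holding cost is (8), which equals (9).

The expected single item plans lie in their convex hulls, and their total cost is as claimed. If $x$ is integer, the plans do not depend on $\theta$. ∎

## 4. UNDECIDABILITY RESULTS

We use three standard facts. Whether $\mathcal M$ halts is undecidable. Whether it halts within a number of steps given in binary is EXPTIME-complete. By the time hierarchy theorem, an EXPTIME-complete problem has no polynomial algorithm.

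**Theorem 1.** *Fix a strong formulation and any changeover costs $q$ for three items. Consider periodic instances with demands in $\{0,1\}$ and costs written in unary.*

a. *No algorithm decides whether the formulation is exact for all $N$.*

b. *Deciding whether it is exact for a given $N$, written in binary, is EXPTIME-complete. In contrast, $Z^*$ can be computed in polynomial time.*

**Proof.** Construct the instance of Section 3 from $\mathcal M$. Take a feasible point of the relaxation defining $\underline Z$, and let $w=w(\xi(x))$. Propositions 5a and 6a give $V(w)\le4p^2\Pi(x)$. Also $\tau_0\le1$, because $\tau_0$ is a coordinate of $x$. By Propositions 4b and 7a, the cost of the point is at least

$$\Gamma-\eta_N-12p^2\Pi(x)+M\Pi(x)=\Gamma-\eta_N .$$

By Propositions 6b and 7b, the zero run gives an integer plan of cost $\Gamma$. As $Z^*$ is an integer and $\eta_N<1$, it follows that $Z^*=\Gamma$.

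Let $\delta=1/(4n+2+p)$, and apply Propositions 5b, 6b and 7b to the solution $(\delta/3)\bar w$ of (5). We obtain

$$\Gamma-\eta_N\ \le\ \underline Z\ \le\ Z\ \le\ \overline Z\ \le\ \Gamma-\frac{\delta}{3}\eta_N . \tag{11}$$

By (4), the formulation is exact for $N$ if and only if $\mathcal M$ does not halt within $N/4$ steps. This proves part a.

The construction takes polynomial time, and EXPTIME is closed under complement. This proves the hardness in part b. For membership, write out the linear program, solve it in exponential time, and compare its value with $Z^*$. The last assertion is Proposition 2. ∎

By Proposition 1, the number of items cannot be reduced. Part a shows that no computable bound on the horizon makes testing conclusive. Part b gives a separation that rests on no complexity assumption: with this encoding the integer optimum can be found in polynomial time, while comparing the linear programming bound with a given integer cannot be done in polynomial time.

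We now turn from one objective function to convex hull conjectures. A *stationary formulation* has one vector of variables for each $t=0,\dots,N$. It imposes one fixed rational linear system on each pair of consecutive vectors, a second on the first vector, and a third on the last.

**Theorem 2.** *Each of the following questions about a stationary formulation with all variables in $[0,1]$ is undecidable.*

a. *Is it feasible for some $N$?*

b. *Is its feasible set, which need not be full-dimensional, the convex hull of its 0–1 points for every $N$?*

c. *Suppose that it has auxiliary variables, and that the 0–1 points of its projection are exactly the setup and start-up vectors $(x,z)$ of a single item. Is the projection their convex hull for every $N$?*

**Proof.** Add to (5) nonnegative variables $a_t,b_t$ and the constraints

$$
\begin{aligned}
&a_0=e_1\cdot\pi_0-\mathbf 1\cdot u_0,\qquad b_0=\tau_0,\qquad 3\tau_0\le1,\qquad b_N\le a_N,\\
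&a_t=a_{t-1}-\mathbf 1\cdot u_t,\qquad b_t=\kappa b_{t-1},\qquad\tau_t=\tau_{t-1}\qquad t=1,\dots,N.
\end{aligned}
$$

Require also that every variable with index $t$ be at most $3\tau_t$. Call the resulting polytope $F_N$. Its only point with $\tau_0=0$ is the origin, which is therefore its only integer point.

By Proposition 4b, every point of $F_N$ satisfies

$$\tau_0\kappa^N=b_N\le a_N=-\gamma(w)\le\tau_0\eta_N .$$

So $F_N=\{0\}$ if $\eta_N=0$. If $\eta_N>0$, then $\eta_N\ge\kappa^N$ by Proposition 3b. In this case $\bar w/3$ extends to a point of $F_N$ with $\tau_0=1/3$, because its values $a_t$ decrease from at most 1 to $\eta_N/3$. This proves part b. Adding the constraint $\tau_0=1/3$ proves part a.

For part c, add variables $x_t,z_t\in[0,1]$ with $x_0=z_0=0$ and

$$z_t\le\min\{x_t,\,1-x_{t-1}\},\qquad z_t+\tau_t\ge x_t-x_{t-1}.$$

As $\tau_t<1$ and $0\in F_N$, the 0–1 points of the projection are the required ones. If $\eta_N=0$, the projection is a linear image of the unit flows in the two-state changeover network, and so it is integral. If $\eta_N>0$, it contains the point with $z=0$ and $x_t=1/3$ for $t\ge1$. This point violates the valid inequality $z_1\ge x_1$. ∎

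Taking two consecutive vectors as the state and the next vector as the input turns part a into a statement about control. Reachability of one polytope from another is undecidable for linear systems whose states and inputs are confined to convex polytopes. This does not settle the problem of Fijalkow et al., which has no state constraints.

Three limitations should be noted. First, by (11), the gap in Theorem 1 is less than one cost unit, so the theorem concerns exactness and not the approximate quality of the bounds. Second, the proof uses the opening and closing blocks, and does not cover purely periodic data. Third, the polytopes in Theorem 2b have implicit equations, and we make no claim about full-dimensional 0–1 formulations without auxiliary variables.
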